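# Two-sided bounds for the order of Jarratt-type methods for polynomial operators in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Jarratt-type step uses one value of an operator and $n$ values of its derivative. We bound the maximal order $p_d(n)$ of such steps for polynomial operators of degree at most $d$ on spaces of unrestricted dimension. We prove that $p_2(n)=2^n$. If $k=\lfloor d/2\rfloor$, $q\ge1$ and $0\le w\le k$, then $p_d(qk+w)$ is comparable to $d^q+w^{q+1}$, with constants depending only on $q$. For fixed $d$ the order grows exponentially in $n$, at a rate $\lambda_d$ such that $\lambda_d^{d/2}$ is comparable to $d/\ln d$. The lower bounds for the error hold for every deterministic adaptive step with Borel rules, on almost every polynomial system in more than $n$ unknowns.

**Keywords:** Banach space; Jarratt's method; polynomial operator; maximal order; lower bound

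**Classification:** 65J15, 65H10, 65Y20

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, and let $F:X\to Y$ be a continuous polynomial operator of degree at most $d$, where $d\ge2$. We seek a solution $x^\star$ of

$$F(x)=0 \tag{1.1}$$

which is *regular*, meaning that $F'(x^\star)$ has a bounded inverse.

Argyros, González and Khattri [1] obtained convergence balls, under conditions on the first derivative only, for the step $x\mapsto x_+$ given by

$$\begin{cases}
y=x-F'(x)^{-1}F(x),\qquad z=x+\tfrac23(y-x),\\
H=F'(x)^{-1}(F'(z)-F'(x)),\\
x_+=y-\tfrac{3\alpha}{4}\left(I+\tfrac32H\right)^{-1}H(y-x).
\end{cases} \tag{1.2}$$

For $\alpha=1$ this is Jarratt's fourth-order method [7]. It uses one value of $F$ and two values of $F'$. We ask how far the order can be raised by taking more values of $F'$ and combining them in any way at all. By an *$n$-method* we mean a deterministic step, which may depend on $d$, $X$ and $Y$, with the following properties.

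- $(\mathbf J_1)$: Given $x$, it receives $F(x)$, then $F'(z_0),\dots,F'(z_{n-1})$, and returns $x_+$.
- $(\mathbf J_2)$: Each node $z_j\in X$, and the point $x_+$, is a function of $x$ and of the values received so far.
- $(\mathbf J_3)$: For $X=Y=\mathbb R^N$ these functions are Borel measurable.

The method has *order $p$* if $\|x_+-x^\star\|=O(\|x-x^\star\|^p)$ near every regular zero of every $F$ of degree at most $d$. The constant and the neighbourhood may depend on $F$ and $x^\star$. Let $p_d(n)$ be the supremum of the orders that $n$-methods attain in all pairs of spaces.

For smooth scalar equations the corresponding number is $2n$. Brent [3] constructed methods of this order, and their optimality is treated by Meersman [9]. More recently, Colbrook [6] proved the conjecture of Kung and Traub [8] by constructing entire functions, and Castro Marín [4] obtained order barriers for systems by transferring a scalar obstruction. Scalar obstructions are of no use when the degree is fixed and $n\ge d$, because the data then determine a scalar polynomial. We know of no earlier two-sided bounds for $p_d(n)$ in this range.

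Our motivational example is the boundary value problem solved in [1],

$$v''+v^2=0,\qquad v(0)=v(1)=0. \tag{1.3}$$

Its operator is quadratic, so $F'$ is affine and (1.2) reduces to

$$x_+=y-\alpha F'(y)^{-1}F(y).$$

Thus Jarratt's step performs two Newton steps without evaluating $F(y)$. Continuing in this way gives order $2^n$, far above $2n$.

We show that $2^n$ cannot be exceeded for quadratic operators, and we describe how linear growth turns into exponential growth in every degree. With $k=\lfloor d/2\rfloor$, the order is exactly $2n$ for $n\le k$. Beyond that point,

$$p_d(qk+w)\asymp d^q+w^{q+1}\qquad(q\ge1,\ 0\le w\le k), \tag{1.4}$$

with constants depending only on $q$. The limit $\lambda_d=\lim_{n\to\infty} p_d(n)^{1/n}$ exists, and

$$\left(\frac1e-o(1)\right)\frac d{\ln d}\le\lambda_d^{d/2}\le(2+o(1))\frac d{\ln d}\qquad(d\to\infty). \tag{1.5}$$

We do not determine the exact value of $\lambda_d$ for $d\ge3$.

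The main work is the lower bound for the error. It uses perturbations that leave the data unchanged, as in Woźniakowski's order of information [12]. Hiding them in directions orthogonal to earlier nodes is a standard device in oracle complexity [2], [10]. The new difficulty is that their degree is limited to $d$, however many nodes there are. We overcome it by a trade-off: nodes far from $x^\star$ cost little in the size of the perturbation, while nodes near $x^\star$ cost only half as much in its degree.

Section 2 contains the methods, the lower bound and their consequences. Section 3 gives examples.

## 2. Local convergence analysis

We begin with some parameters and scalar functions. Put

$$k=\lfloor d/2\rfloor,\qquad \kappa=\lceil d/2\rceil-1,\qquad
K=\begin{cases}1,&d=2,\\ \max\{3,k\},&d\ge3.\end{cases}$$

For $n\ge1$ define

$$S(n)=(2K)^q\max\{1,2r\},\quad\text{where } n=qK+r,\ 0\le r<K, \tag{2.1}$$

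$$W(n)=\sum_{r\ge1}4^r\binom{n-(r-1)(k-1)}{r}. \tag{2.2}$$

A binomial coefficient is taken to be zero when its upper entry is less than $r$. The coefficient in (2.2) counts the $r$-tuples of positive integers with $m_1+\dots+m_r+(r-1)(k-1)\le n$. Removing the last entry of a tuple gives

$$W(n)=4n+4\sum_{i=1}^{n-k}W(i). \tag{2.3}$$

In particular $W$ is increasing.

Let $\Lambda$ be the unique root in $(1,\infty)$ of

$$\Lambda^{k-1}(\Lambda-1)=4. \tag{2.4}$$

The $r$-th term of (2.2) has generating function $4t(1-t)^{-2}\left(4t^k/(1-t)\right)^{r-1}$. Hence $\sum W(n)t^n$ converges for $0<t<1/\Lambda$, and

$$\limsup_{n\to\infty}W(n)^{1/n}\le\Lambda. \tag{2.5}$$

We first construct methods. They consist of blocks having Brent's order $2m$, joined by exact quadratures.

**Theorem 2.1.** *Let $m_1,\dots,m_r$ be positive integers such that*

$$m_1+\dots+m_r+(r-1)\kappa\le n.$$

*Then, in any pair of real Banach spaces, there is an $n$-method of order $(2m_1)\cdots(2m_r)$ for polynomial operators of degree at most $d$.*

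**Proof:** *One block.* Let $0=c_0<c_1<\dots<c_{m-1}<1$ be the Gauss–Radau nodes on $[0,1]$. Let $w_{j0},\dots,w_{jj}$ be the weights of the interpolatory rule on $[0,1]$ with nodes $c_0,\dots,c_j$. This rule is exact up to degree $q_j$, where $q_j=j$ for $j<m-1$ and $q_{m-1}=2m-2$.

Set $z_0=x$. Given $z_0,\dots,z_j$ and $y\in X$, let $\gamma_{j,y}$ be the polynomial curve of degree at most $j+1$ with $\gamma_{j,y}(c_i)=z_i$ for $i\le j$ and $\gamma_{j,y}(1)=y$. Let $y_j$ solve

$$F(x)+\sum_{i=0}^jw_{ji}F'(z_i)\gamma_{j,y}'(c_i)=0, \tag{2.6}$$

which is an affine equation in $y$. If $j<m-1$, put $z_{j+1}=\gamma_{j,y_j}(c_{j+1})$. The block returns $y_{m-1}$, or $x$ if one of the equations (2.6) is not uniquely solvable. For $m=1$ it is Newton's step, and for $m=2$ it is (1.2) with $\alpha=1$.

Write $\varepsilon=\|x-x^\star\|$ and $\Gamma_j=\gamma_{j,x^\star}$. We show by induction that

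$$\max_{[0,1]}\|\Gamma_j^{(l)}\|=O(\varepsilon^l)\quad(l\ge1),\qquad \|y_j-x^\star\|=O(\varepsilon^{q_j+2}). \tag{2.7}$$

The first estimate is clear for $j=0$. Suppose it holds for $j$. The chain rule gives $(F\circ\Gamma_j)^{(l)}=O(\varepsilon^l)$. The integral of $(F\circ\Gamma_j)'$ over $[0,1]$ equals $-F(x)$. So at $y=x^\star$ the left side of (2.6) is a quadrature error, of size $O(\varepsilon^{q_j+2})$.

Furthermore,

$$\gamma_{j,y}=\Gamma_j+(y-x^\star)\omega,\qquad \omega(t)=\prod_{i\le j}\frac{t-c_i}{1-c_i}.$$

Since $\omega'$ has degree $j$, we have $\sum_iw_{ji}\omega'(c_i)=\omega(1)-\omega(0)=1$. Also $z_i=\Gamma_j(c_i)=x^\star+O(\varepsilon)$. The linear part of (2.6) is therefore $F'(x^\star)+O(\varepsilon)$. By the Banach lemma, $y_j$ is well defined for small $\varepsilon$ and satisfies the second estimate in (2.7).

If $j<m-1$, then $\Gamma_{j+1}-\Gamma_j$ is a fixed scalar polynomial of degree $j+2$ times the vector $z_{j+1}-\Gamma_j(c_{j+1})=O(\varepsilon^{j+2})$. This gives the first estimate for $j+1$. Thus the block has order $2m$.

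*Joining blocks.* Suppose that a block starts at $x$ and returns $\tilde x$. In the identity

$$F(\tilde x)=F(x)+\int_0^1F'(x+t(\tilde x-x))(\tilde x-x)\,dt \tag{2.8}$$

the integrand has degree at most $d-1\le2\kappa+1$. The Gauss–Lobatto rule with $\kappa$ interior nodes therefore computes $F(\tilde x)$ exactly. The end values $F'(x)$ and $F'(\tilde x)$ are the first derivative values of this block and the next one. So each junction costs $\kappa$ additional values, and the orders of the blocks multiply. $\square$

We turn to the lower bound. Fix $N\ge n+1$ and an $n$-method on the Euclidean space $\mathbb R^N$. Let $\mathcal P$ be the space of real polynomials of degree at most $d$ on $\mathbb R^N$, with the Euclidean norm of the coefficients. Systems are elements of $\mathcal P^N$, and "almost every" refers to Lebesgue measure on this space.

For a run of the method from $x$, put

$$V_j=\operatorname{aff}\{x,z_0,\dots,z_j\}\quad(0\le j<n),\qquad V_n=\{x_+\},\qquad \delta_j=\operatorname{dist}(x^\star,V_j).$$

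Each $V_j$ is a proper affine subspace, determined by $x$, $F(x)$ and the first $j$ Jacobians. Call $g\in\mathcal P\setminus\{0\}$ *$j$-admissible* if

$$g(x)=0\quad\text{and}\quad\nabla g(z_i)=0\ \text{ for } 0\le i<j.$$

**Lemma 2.2.** *For almost every $F\in\mathcal P^N$ and each regular zero $x^\star$ of $F$, there are $c>0$ and starting points $x_\nu$ with $\|x_\nu-x^\star\|\asymp2^{-\nu}$ with the following property. For all large $\nu$, the run from $x_\nu$ satisfies*

$$\delta_j\ge c\,\nu^{-2}\,\frac{|g(x^\star)|}{\|g\|} \tag{2.9}$$

*for $0\le j\le n$ and every $j$-admissible $g$.*

**Proof:** Fix a unit vector $v$, and let $\mathcal P_0=\{g\in\mathcal P:g(0)=0\}$. For $x\in\mathbb R^N$, $P\in\mathcal P_0^N$ and $\varepsilon>0$, consider the run from $x$ on the system

$$F=\varepsilon v+P(\cdot-x).$$

Cover the set of pairs $(x,P)$ with $P'(0)$ invertible by countably many products $U\times B$ of open balls. Choose them so that, for each one, there are an invertible matrix $J$ and $R>0$ with

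$$\|J^{-1}P'(\xi)-I\|\le\tfrac13\qquad(P\in B,\ \|\xi\|\le R). \tag{2.10}$$

Fix one such product. Below, $C$ denotes constants independent of $x\in U$, $\varepsilon$ and $\eta$. For small $\varepsilon$, the contraction principle gives a unique solution $\xi(P)$ of $\varepsilon v+P(\xi)=0$ with $\|\xi\|<R$. It depends smoothly on $P\in B$.

Fix $x$, $\varepsilon$, $j$ and $\eta>0$. Let

$$\mathcal K=\{g\in\mathcal P_0:\nabla g(z_i-x)=0\text{ for }i<j\}.$$

Call $P\in B$ *exceptional* if $\operatorname{dist}(x+\xi(P),V_j)<\eta|g(\xi(P))|$ for some $g\in\mathcal K$ of norm one. We claim that the exceptional set has measure at most $C\eta$.

It suffices to prove this for the standard Gaussian measure on $\mathcal P_0^N$, whose density is bounded below on $B$. The entries of the Jacobians are linear functionals of $P$, each chosen as a Borel function of earlier values. Conditioning a standard Gaussian vector on a linear functional leaves a standard Gaussian vector in its kernel, plus a known vector. By induction, conditionally on the first $j$ Jacobians, $P$ is a known vector plus a standard Gaussian vector in $\mathcal K^N$. This is the usual treatment of adaptive linear information [11].

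Condition on these data, so that $\mathcal K$ and $V_j$ are fixed. Choose an affine function $\ell$ that vanishes on $V_j$ and whose gradient $w$ is a unit vector. Choose also an orthonormal basis of $\mathcal K$. If $P$ is exceptional, then some basis element $g$ satisfies

$$|\ell(x+\xi(P))|<\eta\sqrt{\dim\mathcal P}\;|g(\xi(P))|. \tag{2.11}$$

For this $g$ consider any line $P_t=P+t\,g\,Jw$. It meets $B$ in an interval of bounded length. On that interval put $\xi_t=\xi(P_t)$ and $\varphi(t)=g(\xi_t)$. Differentiation gives

$$\dot\xi_t=-\varphi(t)P_t'(\xi_t)^{-1}Jw.$$

Hence $|\varphi'|\le C|\varphi|$. If $\varphi\equiv0$, then (2.11) fails on the whole interval. Otherwise $\varphi$ has constant sign and $\sup|\varphi|\le C\inf|\varphi|$.

By (2.10), $\langle w,P_t'(\xi_t)^{-1}Jw\rangle\ge\frac12$. So $\ell(x+\xi_t)$ is monotone, with derivative of modulus at least $\frac12\inf|\varphi|$. Consequently (2.11) holds for a set of $t$ of length at most $C\eta$. The Gaussian coordinate in the direction $gJw\in\mathcal K^N$ has bounded density. Summing over the basis and averaging over the data proves the claim.

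Now take $\varepsilon=2^{-\nu}$ and $\eta=\nu^{-2}$. Let $Z_\nu\subset U\times B$ consist of the pairs that are exceptional for some $j$. Its measure is $O(\nu^{-2})$. The map $\Psi(x,P)=P(\cdot-x)$ is Lipschitz on $U\times B$ and acts between spaces of equal dimension. Thus the sets $\Psi(Z_\nu)+2^{-\nu}v$ have summable measures. By the Borel–Cantelli lemma, almost every $F$ lies in only finitely many of them, for each product in the countable cover.

Take such an $F$ and a regular zero $x^\star$. Let $x_\nu$ be the solution of $F(x)=2^{-\nu}v$ near $x^\star$, and put $P_\nu=F(x_\nu+\cdot)-2^{-\nu}v$. Then $\|x_\nu-x^\star\|\asymp2^{-\nu}$. The pairs $(x_\nu,P_\nu)$ converge to $(x^\star,F(x^\star+\cdot))$, so they eventually lie in one product $U\times B$ and outside $Z_\nu$. By uniqueness, $x_\nu+\xi(P_\nu)=x^\star$. Bounded translations change the norm of a polynomial by a bounded factor, so (2.9) follows. $\square$

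The next lemma shows that a gradient can be made to vanish at $s$ nearby points at the price of $s$ degrees, whatever their configuration. Its proof lifts a one-variable interpolation through ridge functions, a device of Cavaretta, Micchelli and Sharma [5].

**Lemma 2.3.** *Let $0\le s\le d$ and $M>0$. There are $\tau,C>0$ with the following property. Suppose that $\deg g_0\le d-s$, $g_0(0)=1$, $\|g_0\|\le M$ and $\|\zeta_1\|,\dots,\|\zeta_s\|\le\tau$. Then there is a polynomial $h$ with*

$$\deg h\le s,\qquad h(0)=1,\qquad\|h\|\le C,\qquad\nabla(g_0h)(\zeta_i)=0\quad(1\le i\le s).$$

**Proof:** For $s=0$ take $h=1$. Let $s\ge1$. By polarization, $\mathcal P$ has a basis consisting of $1$ and of powers $\langle c,\zeta\rangle^r$ with $1\le r\le d$. Define a linear map $\Pi$ on this basis by $\Pi1=1$ and $\Pi\langle c,\zeta\rangle^r=\phi(\langle c,\zeta\rangle)$. Here $\phi(0)=0$, and $\phi'$ is the remainder of $rt^{r-1}$ on division by $\prod_i(t-\langle c,\zeta_i\rangle)$.

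For every $f\in\mathcal P$ we then have

$$\deg\Pi f\le s,\qquad\Pi f(0)=f(0),\qquad\nabla\Pi f(\zeta_i)=\nabla f(\zeta_i).$$

The map $\Pi$ depends continuously on the $\zeta_i$. When they all vanish, it is Taylor truncation at degree $s$. In that case $h\mapsto\Pi(g_0h)$, acting on polynomials of degree at most $s$, is the identity plus a nilpotent map. Its inverse is bounded uniformly for $\|g_0\|\le M$. By the Banach lemma the inverse exists and stays bounded for small $\tau$. The solution of $\Pi(g_0h)=1$ has the required properties. $\square$

We can now prove the main result.

**Theorem 2.4.** *Let $d\ge2$ and $N\ge n+1$, and fix an $n$-method on $\mathbb R^N$. For almost every polynomial system $F$ of degree at most $d$, at every regular zero $x^\star$ of $F$,*

$$\limsup_{x\to x^\star}\frac{\|x_+-x^\star\|}{\|x-x^\star\|^p}=\infty\qquad\text{for all } p>\min\{S(n),W(n)\}.$$

*In particular, $p_d(n)\le\min\{S(n),W(n)\}$.*

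**Proof:** Take $F$, $x^\star$ and $x=x_\nu$ as in Lemma 2.2, and write $\varepsilon=2^{-\nu}$. The *exponent* of a real sequence $t_\nu$ is

$$\lim_{\nu\to\infty}\frac{\ln\min\{1,|t_\nu|\}}{\ln\varepsilon}\in[0,\infty].$$

We pass to subsequences so that the finitely many exponents and extended real limits used below exist. Let $a_j$ be the exponent of $\delta_j$, and $b_i$ that of $\|z_i-x^\star\|$. It suffices to prove $a_n\le\min\{S(n),W(n)\}$.

By (2.9), for $E\ge0$,

$$a_t\le E\quad\text{if there are $t$-admissible $g$ with }\ |g(x^\star)|/\|g\|\ge\varepsilon^{E+o(1)}. \tag{2.12}$$

The choice $g(\xi)=\langle\xi-x,x^\star-x\rangle/\|x^\star-x\|$ gives $a_0\le1$.

For $z\ne x^\star$ put

$$h_z(\xi)=1-\frac{\langle\xi-x^\star,z-x^\star\rangle}{\|z-x^\star\|^2}.$$

Then $h_z(x^\star)=1$, $h_z(z)=0$ and $\|h_z\|\le C/\min\{1,\|z-x^\star\|\}$. If $a_j<\infty$, let $\ell_j=h_\pi$, where $\pi$ is the point of $V_j$ nearest to $x^\star$. Then $\ell_j$ vanishes on $V_j$, $\ell_j(x^\star)=1$ and $\|\ell_j\|\le\varepsilon^{-a_j-o(1)}$.

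*Step 1: the basic inequality.* Let $0\le j<t\le n$ and $a_j\le A<\infty$. Call an index $i$ with $j<i<t$ *near* if $b_i>A$, and *far* otherwise. Let $s$ be the number of near indices. We claim that

$$2(t-j)-s\le d\quad\Longrightarrow\quad a_t\le2A+sA+2\sum_{i\text{ far}}b_i. \tag{2.13}$$

Put $g_0=\ell_j^2\prod_{i\text{ far}}h_{z_i}^2$. Let $\rho$ be the least of $1$, $\delta_j$ and the distances $\|z_i-x^\star\|$ with $i$ far. The exponent of $\rho$ is at most $A$.

Use the variable $\zeta=(\xi-x^\star)/\rho$. The near nodes tend to $0$ in this variable. Each affine factor of $g_0$ has the form $1+\langle c,\zeta\rangle$ with $\|c\|\le1$. Also $\deg g_0+s=2(t-j)-s\le d$. So Lemma 2.3 applies for large $\nu$ and provides a polynomial $h$. Put

$$g(\xi)=g_0(\xi)\,h\big((\xi-x^\star)/\rho\big).$$

This polynomial vanishes together with its gradient on $V_j$ and at the far nodes, and its gradient vanishes at the near nodes. Hence it is $t$-admissible. Moreover $g(x^\star)=1$ and $\|g\|\le C\|g_0\|\rho^{-s}$. Now (2.12) gives (2.13).

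*Step 2: the bound $S(n)$.* Since $a_0\le1$, it is enough to show that

$$a_t\le2(t-j)A\qquad\text{if } a_j\le A<\infty\text{ and }1\le t-j\le K. \tag{2.14}$$

For $t-j\le k$ this follows from (2.13). For $t-j=2$ it follows by using the case $t-j=1$ twice. Only the case $d\ge3$, $t=j+3$ remains.

We know that $a_{j+1}\le2A$ and $a_{j+2}\le4A$. Write

$$u=\ell_j,\qquad v=\ell_{j+1},\qquad\sigma=u(z_{j+1}),\qquad\theta=v(z_{j+2}).$$

The cubic $u^2(2u-3\sigma)$ is $(j+2)$-admissible and equals $2-3\sigma$ at $x^\star$. Unless $\sigma\to2/3$, it gives $a_{j+2}\le3A$, and so $a_t\le6A$. Likewise, the $t$-admissible cubic $v^2(2v-3\theta)$ gives $a_t\le6A$ unless $\theta\to2/3$.

Assume therefore that $\sigma,\theta\to2/3$. Put

$$\mu=\frac{u(z_{j+2})-\sigma}{\theta},\qquad\tilde u=u-\mu v.$$

Then $\tilde u$ vanishes on $V_j$, equals $\sigma$ at both $z_{j+1}$ and $z_{j+2}$, and equals $1-\mu$ at $x^\star$. The following cubics vanish at $x$, and their gradients vanish at $z_0,\dots,z_{t-1}$:

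$$g_1=\tilde u^2(2\tilde u-3\sigma),\qquad g_2=v(\tilde u-\sigma)(\theta\tilde u-\sigma v),\qquad g_3=\ell_{j+2}\,u\,(\tilde u-\sigma).$$

For $g_2$ and $g_3$ this holds because two factors vanish at each of these points. Note that

$$g_1(x^\star)=(1-\mu)^2(2-3\sigma-2\mu),\qquad\|g_1\|\le(1+|\mu|)^3\varepsilon^{-6A-o(1)}.$$

If $\lim\mu\notin\{0,1\}$, then $g_1$ gives $a_t\le6A$. If $\mu\to1$, then $g_2(x^\star)\to4/9$, and $g_2$ gives the same bound.

Finally let $\mu\to0$, and let $\beta$ be the smaller of $A$ and the exponent of $\mu$. Then $\|\tilde u\|\le\varepsilon^{-(2A-\beta)-o(1)}$. There are two cases.

- Suppose that $\beta=A$, or that the exponent of $2-3\sigma$ is at most $\beta$. Then $a_{j+2}\le3A+\beta$, by $a_{j+2}\le4A$ or by the cubic $u^2(2u-3\sigma)$, respectively. Since $g_3(x^\star)\to1/3$, we obtain $a_t\le(3A+\beta)+A+(2A-\beta)=6A$.
- Otherwise $\mu$ has exponent $\beta$ and $2-3\sigma=o(\mu)$. So $g_1(x^\star)$ has exponent $\beta$, and $a_t\le3(2A-\beta)+\beta\le6A$.

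This proves (2.14).

*Step 3: the bound $W(n)$.* We prove $a_t\le W(t)$ by induction on $t\ge1$. For $t\le k$, (2.14) gives $a_t\le2t\le W(t)$.

Let $t>k$. For integers $r\ge0$ put

$$j_r=\max\{0,t-k-r\},\qquad I_r=\{i:j_r<i<t\},\qquad
A_r=\begin{cases}W(j_r),&j_r\ge1,\\1,&j_r=0.\end{cases}$$

The sets $I_r$ increase with $r$, the numbers $A_r$ do not increase, and $a_{j_r}\le A_r$. Let $s_r$ count the $i\in I_r$ with $b_i>A_r$.

Let $m$ be the largest $r$ with $s_r\ge2r$. It exists and $m\le k-1$, because $r=0$ qualifies and $s_r\le|I_r|\le k+r-1$. Since

$$2(t-j_m)-s_m\le2(k+m)-2m\le d,$$

we may apply (2.13) with $j=j_m$ and $A=A_m$.

List the numbers $b_i$, $i\in I_m$, in nonincreasing order, and consider their contributions to (2.13).

- The first $2m$ are near and contribute $A_m$ each.
- The next one, if present, contributes at most $2A_m$.
- For $r>m$, at most $s_r\le2r-1$ of the numbers exceed $A_r$. So those in places $2r$ and $2r+1$ are far and contribute at most $2A_r$ each.

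As $|I_m|\le2k-2$, only $r\le k-1$ occurs in the last item. Using (2.3), we conclude that

$$a_t\le(2m+4)A_m+4\sum_{r=m+1}^{k-1}A_r\le4\sum_{r=0}^{k-1}A_r\le4k+4\sum_{i=1}^{t-k}W(i)\le W(t).\qquad\square$$

Comparing the two theorems gives the results announced in the introduction.

**Corollary 2.5.** *Let $d\ge2$ and $n\ge1$.*

*(a) We have $p_2(n)=2^n$. If $d\ge3$ and $n\le\max\{3,k\}$, then $p_d(n)=2n$.*

*(b) Let $d$ be even, and put $N_r=n-(r-1)(k-1)$. With both maxima taken over the $r\ge1$ such that $N_r\ge r$,*

$$\max_r\left(\frac{N_r}r\right)^r\le p_d(n)\le\max_r\left(\frac{22N_r}r\right)^r.$$

*(c) Estimate (1.4) holds, with constants depending only on $q$.*

*(d) The limit $\lambda_d=\lim_{n\to\infty}p_d(n)^{1/n}$ exists and satisfies (1.5). Moreover,*

$$\max_{m\ge1}\,(2m)^{1/(m+\kappa)}\le\lambda_d\le\min\{(2K)^{1/K},\Lambda\}. \tag{2.15}$$

**Proof:** (a) The upper bounds are $S(n)$. For the lower bounds apply Theorem 2.1, with $n$ blocks of length one when $d=2$, and with a single block otherwise.

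(b) Here $\kappa=k-1$. Take $r$ blocks of length $\lfloor N_r/r\rfloor$, and note that $2\lfloor N_r/r\rfloor\ge N_r/r$. For the upper bound, each nonzero term of (2.2) is at most $(4eN_r/r)^r\le2^{-r}(22N_r/r)^r$.

(c) Let $n=qk+w$. Only the terms with $r\le q+1$ occur in (2.2). Those with $r\le q$ are $O(d^q)$, and the last is at most $(4(w+q))^{q+1}$. This gives the upper bound.

Since $\kappa\le k$, Theorem 2.1 allows $q$ blocks of length $\lfloor k/q\rfloor$, and also $q+1$ blocks of length $\lfloor w/(q+1)\rfloor$. These choices give the terms $d^q$ and $w^{q+1}$, respectively. If one of these lengths is zero, the corresponding term is bounded in terms of $q$, and $p_d(n)\ge2$ suffices.

(d) Gauss quadrature with $c=\lceil d/2\rceil$ nodes evaluates (2.8) exactly. Hence

$$p_d(n+n'+c)\ge p_d(n)\,p_d(n').$$

So $\ln p_d(n-c)$ is superadditive for $n>c$, and the limit exists by Fekete's lemma. Equal blocks give the left side of (2.15). Theorem 2.4 and (2.5) give the right side.

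For (1.5), take $m=\lfloor d/(2\ln d)\rfloor$. Then $m+\kappa\le\frac d2(1+1/\ln d)$. For large $d$ it follows that

$$\frac d2\ln\lambda_d\ge\left(1-\frac1{\ln d}\right)\ln(2m)\ge\ln(2m)-1,$$

which is the lower estimate. Next, (2.4) shows that $\Lambda\to1$ as $d\to\infty$, and that $L=k\ln\Lambda$ satisfies $Le^L\sim4k$. Therefore $L\sim\ln k$ and $\Lambda^{d/2}\sim e^L\sim2d/\ln d$. $\square$

**Remarks 2.6.** 1. We have $p_d(2)=4$ for every $d\ge2$. Thus no Borel choice of the parameter $\alpha$, of the nodes or of the final formula in (1.2) gives order above four, even for quadratic systems in three unknowns.

2. Doubling of the order with every derivative value is special to quadratic operators. For $d\ge3$ we have $p_d(3)=6$ and $\lambda_d\le6^{1/3}$.

3. Some restriction on the dimension is needed in Theorem 2.4. For fixed $N$ and $d$, one value of $F$ and finitely many Jacobians determine $F$. Any number of Newton steps can then be taken without further evaluations.

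4. We count only evaluations, in exact arithmetic. Theorem 2.1 shows how close Theorem 2.4 is to the truth. It makes no claim of efficiency when values of $F$ are cheap.

## 3. Numerical examples

We illustrate the results with two examples.

**Example 3.1.** The discretization of (1.3) used in [1] is

$$F(\mathbf v)_i=v_{i-1}-2v_i+v_{i+1}+h^2v_i^2,\qquad 1\le i\le100,$$

with $v_0=v_{101}=0$ and $h=1/101$. Here $\kappa=0$, and (2.8) is evaluated by the trapezoidal rule. After a Newton correction $\Delta$ it gives

$$F(\mathbf v+\Delta)=\tfrac12\big(F'(\mathbf v+\Delta)-F'(\mathbf v)\big)\Delta.$$

Thus $2$, $3$, $4$ and $5$ Jacobians give the orders $4$, $8$, $16$ and $32$. By Theorem 2.4, for $n\le99$ no $n$-method has order above $2^n$ on a set of quadratic perturbations of this system that has positive measure.

**Example 3.2.** Replace $v^2$ in (1.3) by $v^3$ or $v^4$, so that $\kappa=1$. Let $\tilde x$ be obtained from $x$ by (1.2) with $\alpha=1$. Simpson's rule gives exactly

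$$F(\tilde x)=F(x)+\tfrac16\Big(F'(x)+4F'\big(\tfrac{x+\tilde x}2\big)+F'(\tilde x)\Big)(\tilde x-x).$$

A second Jarratt step then gives order $16$ from one value of $F$ and five Jacobians. Brent's order for the same number of evaluations is $10$.

Table 1 lists the bounds (2.15) for several degrees, rounded outwards.

| $d$ | block length $m$ | lower bound for $\lambda_d$ | upper bound for $\lambda_d$ |
|---|---|---|---|
| 2 | 1 | 2 | 2 |
| 3, 4 | 2 | 1.587 | 1.818 |
| 5, 6 | 3 | 1.430 | 1.818 |
| 10 | 4 | 1.296 | 1.585 |
| 20 | 6 | 1.180 | 1.323 |
| 100 | 19 | 1.054 | 1.083 |

Table 1. Growth of the maximal order per derivative value.

## References

[1] Argyros I.K., González D., Khattri S.K., *Local convergence of a one parameter fourth-order Jarratt-type method in Banach spaces*, Comment. Math. Univ. Carolin. **57** (2016), 289–300.

[2] Arjevani Y., Shamir O., Shiff R., *Oracle complexity of second-order methods for smooth convex optimization*, arXiv:1705.07260.

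[3] Brent R.P., *Some high-order zero-finding methods using almost orthogonal polynomials*, J. Austral. Math. Soc. Ser. B **19** (1975), 1–29.

[4] Castro Marín R.A., *Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations*, arXiv:2611.08801.

[5] Cavaretta A.S., Micchelli C.A., Sharma A., *Multivariate interpolation and the Radon transform*, Math. Z. **174** (1980), 263–279.

[6] Colbrook M.J., *Adversarial Wronskians: A proof of the Kung–Traub conjecture*, arXiv:2610.40660.

[7] Jarratt P., *Some fourth order multipoint iterative methods for solving equations*, Math. Comp. **20** (1966), 434–437.

[8] Kung H.T., Traub J.F., *Optimal order of one-point and multipoint iteration*, J. ACM **21** (1974), 643–651.

[9] Meersman R., *Optimal use of information in certain iterative processes*, in Analytic Computational Complexity, J.F. Traub (Ed.), Academic Press, New York, 1976.

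[10] Nemirovsky A.S., Yudin D.B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[11] Traub J.F., Wasilkowski G.W., Woźniakowski H., *Information-Based Complexity*, Academic Press, New York, 1988.

[12] Woźniakowski H., *Generalized information and maximal order of iteration for operator equations*, SIAM J. Numer. Anal. **12** (1975), 121–135.
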